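# Exact Second-Order Rates for Energy Harvesting AWGN Transmitters That Stop at the First Outage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian channel with an infinite, initially empty energy buffer and i.i.d. energy arrivals of finite positive variance. The transmitter uses a fixed codebook and stays silent after its first energy outage. We find the exact second-order coding rate of this transmitter. It is the value of a planar Gaussian isoperimetric problem, and no dispersion describes it. Every second-order optimal sequence of such codes runs out of energy with probability tending to one. We also find the exact rate when a buffer reading selects one of $k$ codebooks. Its gap to the known converse for general encoders is asymptotically an explicit constant divided by $k$.

## I. Introduction

An energy harvesting transmitter with an infinite buffer has the same capacity as a transmitter whose average power equals the mean harvesting rate [4], [5]. At finite blocklength the two differ, because the buffer may empty during a codeword.

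Fong, Tan and Yang [6] showed that the save-and-transmit scheme of [4] has a backoff from capacity of $O(\sqrt{\log n/n})$. Shenoy and Sharma used Kolmogorov's inequality to reduce this to $O((\log n)^a/\sqrt n)$ for every $a>0$ [1], and then to $O(1/\sqrt n)$ [7]. Better coefficients were obtained in [8] and [9]. Converse bounds for general encoders appear in [7] and [8].

The transmitter of [1] is very simple. It sends a codeword chosen without regard to the harvested energy, and from the first symbol that it cannot afford it sends nothing. We ask what the best code for such a transmitter achieves, and how much is gained by letting it read its buffer.

The save-and-transmit analyses count an outage as an error. The optimal code instead plans for an outage. It raises its power over the last slots of the codeword until the buffer is empty, so that leftover energy carries information. One identity (Lemma 1) bounds all power schedules at once and is tight for the rising ones. It turns the coding problem into that of maximizing the Gaussian measure of a planar set under one linear constraint on its support function. For error probabilities below $1/2$, the resulting second-order rate is strictly better than the achievable rates of [1] and [6]–[9].

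The closest models outside energy harvesting are the dying channels of [10] and [11]. There the time of death does not depend on the input, and input-dependent death is suggested in [11] as future work. Here the codeword largely decides its own time of death. Our optimality condition is an instance of the Gaussian Minkowski problem [12], which is studied for epigraphs in [13].

Section II gives the model and the three theorems. Sections III, IV and V prove them, and Section VI concludes.

## II. Preliminaries

Logarithms are natural, and $\Phi$ is the standard normal distribution function. For an error probability $\varepsilon\in(0,1)$ we write $q=\Phi^{-1}(1-\varepsilon)$.

### A. AWGN without energy harvesting

The channel is $W_i=X_i+\zeta_i$, where the $\zeta_i$ are i.i.d. standard normal. Other noise variances are handled by rescaling energy. For $P>0$ put

$$C(p)=\tfrac12\log(1+p),\quad C_0=C(P),\quad \lambda=C'(P)=\frac1{2(1+P)},\quad V=\frac{P(P+2)}{2(1+P)^2}.$$

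Under the constraint $\sum_i x_i^2\le nP$, the largest code has $\log M=nC_0-\sqrt{nV}\,q+o(\sqrt n)$ [2], [3].

Let $\imath_p(x,w)$ be the logarithm of the ratio of the $\mathcal N(x,1)$ density to the $\mathcal N(0,1+p)$ density at $w$. Then

$$\imath_p(x,x+\zeta)=C(p)+\frac{x^2-p}{2(1+p)}+\frac{2x\zeta-p(\zeta^2-1)}{2(1+p)}.\tag{1}$$

We call the last term the *noise part*. It has mean zero and variance $(2x^2+p^2)/(2(1+p)^2)$. We use the following fact.

**(N)** Take $p=P$ on $n-o(n)$ slots over which the average of $x_i^2$ is $P+o(1)$. Then the distribution function of the sum of the noise parts, divided by $\sqrt n$, converges to that of $\mathcal N(0,V)$. The convergence is uniform in the argument and in the $x_i$.

Indeed, rotation invariance of the noise lets us replace every $x_i$ by the root mean square of the $x_i$. The Berry–Esseen theorem then applies.

### B. AWGN with energy harvesting

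The arrivals $Y_i\ge0$ are i.i.d., with mean $P$ and variance $\sigma_Y^2\in(0,\infty)$. The arrivals, the noise and the uniformly distributed message are independent. The buffer is infinite and starts empty. For a word $\mathbf x\in\mathbb R^n$ put

$$S_t=\sum_{i\le t}(Y_i-P),\qquad D_t=\sum_{i\le t}(x_i^2-P).$$

Let $\tau$ be the largest $t\le n$ such that $D_s\le S_s$ for all $s\le t$. When asked to send $\mathbf x$, the transmitter sends

$$X_i=x_i\,1\{i\le\tau\}.\tag{2}$$

An *outage* is the event $\tau<n$. This is the rule of [1], with the actual buffer content in place of the nominal reserve used there.

A *$k$-code* has $k$ words $\mathbf x(m,1),\dots,\mathbf x(m,k)$ for each message $m$, and a selector $J=J(m,Y_1,\dots,Y_n)$. The word $\mathbf x(m,J)$ is sent by rule (2). Its $i$th symbol must be a function of $(m,Y_1,\dots,Y_i)$. The decoder sees only the channel output. Thus a $1$-code is a fixed codebook.

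Let $M_k^*(n,\varepsilon)$ be the largest size of a $k$-code with average error probability at most $\varepsilon$.

For arbitrary encoders and maximal error probability, [7] proves

$$\log M\le nC_0-\sqrt{nV_+}\,q+O(\log n),\qquad V_+=V+\lambda^2\sigma_Y^2.\tag{3}$$

### C. A random price of energy

For $p>P$ let

$$u(p)=\frac{C(p)}{p-P},\qquad \nu(p)=C(p)-(p-P)C'(p).$$

At power $p$, the transmitter gains $u(p)$ nats for each unit of energy drained from the buffer.

Since $\nu'(p)=-(p-P)C''(p)>0$, the function $\nu$ increases from $C_0$ to $\infty$. Since $u'(p)=-\nu(p)/(p-P)^2$, the function $u$ decreases from $\infty$ to $0$. Hence

$$F(u(p))=\frac{C_0}{\nu(p)},\qquad p>P,$$

defines a continuous, strictly increasing distribution function $F$ on $(0,\infty)$. Let $U$ and $U'$ be independent with this law.

**Lemma 1.** *We have $E[U]=\lambda$. For every $p\ge0$,*

$$E\big[(C(p)-U(p-P))^+\big]\le C_0,$$

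*with equality when $p\ge P$.*

*Proof.* For $p>P$, the substitution $u=u(t)$ gives

$$E[(u(p)-U)^+]=\int_0^{u(p)}F(u)\,du=\int_p^\infty\frac{C_0\,dt}{(t-P)^2}=\frac{C_0}{p-P}.$$

This is the claimed equality. It also gives

$$E[\min(U,u(p))]=\frac{C(p)-C_0}{p-P},\tag{4}$$

and letting $p\downarrow P$ yields $E[U]=\lambda$. For $p\le P$, the expectation in the lemma equals $C(p)+\lambda(P-p)$. This is at most $C_0$ by concavity, with equality at $p=P$. ∎

### D. Main results

Let $A\sim\mathcal N(0,\sigma_Y^2)$ and $B\sim\mathcal N(0,V)$ be independent, with joint law $\gamma$ and density $\varphi$. They represent the shortfalls in energy and in information, in units of $\sqrt n$.

For a nonempty Borel set $K\subset\mathbb R^2$, define

$$h_K(u)=\sup_{(a,b)\in K}(ua+b)\quad(u>0),\qquad \Psi(K)=E[h_K(U)]\in(-\infty,\infty].$$

Put

$$\Delta_k(\varepsilon)=\inf\Big\{\max_{j\le k}\Psi(K_j):\ \gamma(K_1\cup\dots\cup K_k)\ge1-\varepsilon\Big\},\qquad \kappa=E\sqrt{V+U^2\sigma_Y^2}.$$

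A *lower set* is a set closed under decreasing either coordinate. All three theorems concern the model of Section II-B.

**Theorem 1.** *For every fixed $k\ge1$ and $\varepsilon\in(0,1)$,*

$$\log M_k^*(n,\varepsilon)=nC_0-\sqrt n\,\Delta_k(\varepsilon)+o(\sqrt n).\tag{5}$$

**Theorem 2.** *Let $k=1$.*

*(a) Exactly one closed convex lower set attains $\Delta_1(\varepsilon)$. Let $b=f(a)$ be its upper boundary, and let $\mathcal I$ be the interior of the interval on which $f$ is finite. Then*

$$F(-f'(a))=\frac{\int_{-\infty}^a\varphi(s,f(s))\,ds}{\int_{\mathcal I}\varphi(s,f(s))\,ds},\qquad a\in\mathcal I.\tag{6}$$

*(b) $\Delta_1$ is a convex function of $q$, and*

$$\max\{\kappa q,\sqrt{V_+}\,q\}<\Delta_1(\varepsilon)\le\kappa\sqrt{2\log(1/\varepsilon)}.$$

*Moreover, $\Delta_1-\kappa q\to0$ as $\varepsilon\to0$, and $\Delta_1-\sqrt{V_+}\,q\to0$ as $\varepsilon\to1$. The two slopes satisfy $V_+<\kappa^2<2V_+$, and no constant smaller than $2$ works for all $P$ and $\sigma_Y$.*

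*(c) Every sequence of $1$-codes with error probability at most $\varepsilon$ that attains (5) has outage probability tending to $1$.*

By (b), $\Delta_1(1/2)>0$. So $\Delta_1$ is not a multiple of $q$, and this transmitter has no dispersion in the usual sense.

**Theorem 3.** *For every $\varepsilon\in(0,1)$,*

$$\lim_{k\to\infty}k\big(\Delta_k(\varepsilon)-\sqrt{V_+}\,q\big)=\sigma_Y\sqrt{\frac{\pi V}{2V_+}}\;E|U-U'|.$$

Thus each further bit read from the buffer asymptotically halves the gap to the coefficient in (3). Since $\Delta_k$ is nonincreasing in $k$, no finite $k$ closes the gap.

**Corollary 1.** *If $k=1$ and every outage is counted as an error, then (5) holds with $\Delta_1$ replaced by*

$$\Delta_{\rm out}(\varepsilon)=\min\{\lambda a+b:\ \Phi(a/\sigma_Y)\,\Phi(b/\sqrt V)\ge1-\varepsilon\}.$$

*Moreover, $\Delta_1(\varepsilon)<\Delta_{\rm out}(\varepsilon)$.*

For $\varepsilon<1/2$, the backoff coefficients in [8, Thm. 1] and [9, Cor. 4] have the form

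$$\sqrt{c\log(1/\varepsilon_2)}+\sqrt{P/(1+P)}\;\Phi^{-1}(1-\varepsilon_1),\qquad\varepsilon_1+\varepsilon_2=\varepsilon,$$

with $c>2\lambda^2\sigma_Y^2$ in both cases. In [7] the first term is replaced by a quantity exceeding $2\lambda\sigma_Y/\sqrt{\varepsilon_2}$.

To compare, take $a=\sigma_Y\Phi^{-1}(1-\varepsilon_2)\le\sigma_Y\sqrt{2\log(1/\varepsilon_2)}$ and $b=\sqrt V\,\Phi^{-1}(1-\varepsilon_1)$. Since $V<P/(1+P)$, even $\Delta_{\rm out}$ is strictly smaller than these coefficients.

### E. Tools

Kolmogorov's inequality states that the partial sums $\Sigma_t$ of independent centered variables satisfy $\Pr[\max_{t\le n}|\Sigma_t|\ge x]\le\mathrm{Var}(\Sigma_n)/x^2$.

We also need three geometric results. Let $\mathbb B=\{(a,b):a^2/\sigma_Y^2+b^2/V\le1\}$.

**Proposition 1 (known results).**

1. *(Gaussian isoperimetry [14].) For closed $K$ and $\delta>0$, $\Phi^{-1}(\gamma(K+\delta\mathbb B))\ge\Phi^{-1}(\gamma(K))+\delta$.*
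2. *(Ehrhard [15].) For convex $K$ and $K'$, the function $t\mapsto\Phi^{-1}(\gamma((1-t)K+tK'))$ is concave on $[0,1]$.*
3. *(Equality in the Prékopa–Leindler inequality [16].) Let $f_0,f_1,f_2\ge0$ be integrable, with $f_2((z+z')/2)\ge\sqrt{f_0(z)f_1(z')}$ for all $z,z'$. If $\int f_0=\int f_1>0$ and $\int f_2\le\int f_0$, then $f_1$ is almost everywhere a translate of $f_0$.*

The functional $\Psi$ is monotone. It is unchanged when $K$ is replaced by the smallest closed convex lower set containing it. For $s,t>0$,

$$\Psi(sK+tK')=s\Psi(K)+t\Psi(K'),\qquad\Psi(\{(a,b)\})=\lambda a+b,\qquad\Psi(\mathbb B)=\kappa.$$

Consequently $K\subset\{\lambda a+b\le\Psi(K)\}$, and so $\sqrt{V_+}\,q\le\Delta_k<\infty$. By Proposition 1.1, the nondecreasing function $q\mapsto\Delta_k$ is $\kappa$-Lipschitz. In particular, $\Delta_k$ is continuous in $\varepsilon$.

## III. Proof of Theorem 1

For achievability, fix $d>\Delta_k(\varepsilon)$ and let $M=\lceil e^{nC_0-d\sqrt n}\rceil$.

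### A. From sets to power schedules

A *chain* is a finite sequence of vertices $(a_\rho,b_\rho)$, $0\le\rho\le R$, such that $a_\rho$ is strictly decreasing and the slopes $u_\rho=(b_\rho-b_{\rho-1})/(a_{\rho-1}-a_\rho)$ are positive and nonincreasing.

We claim that there are $\delta>0$ and chains $\mathcal C_1,\dots,\mathcal C_k$ with $\Psi(\mathcal C_j)\le d$ such that

$$K^\circ=\{(a,b):a\le a'-\delta,\ b\le b'-\delta\text{ for some vertex }(a',b')\text{ of some chain}\}$$

has $\gamma(K^\circ)>1-\varepsilon$.

By continuity of $\Delta_k$, there are bounded sets $K_j$ with $\Psi(K_j)<d$ and $\gamma(\bigcup_jK_j)>1-\varepsilon$. Choose $\delta$ with $\Psi(K_j)+3(1+\lambda)\delta\le d$ for all $j$, and take a finite $\delta$-net in $K_j$. The coordinatewise maximal points of the convex hull of the net form a polygonal arc, or a single point. Subdivide it into steps of length at most $\delta$.

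The result is a chain with $\Psi\le\Psi(K_j)$. Every point of $K_j$ is coordinatewise at most some vertex plus $(2\delta,2\delta)$. Translating the chain by $(3\delta,3\delta)$ proves the claim.

For a chain $\mathcal C$, define powers $p_\rho>P$ by $u(p_\rho)=u_\rho$, and durations $\theta_\rho=(a_{\rho-1}-a_\rho)/(p_\rho-P)$. Then $b_\rho-b_{\rho-1}=\theta_\rho C(p_\rho)$. The positive increments of $\rho\mapsto ua_\rho+b_\rho$ come first, so

$$h_{\mathcal C}(u)=ua_0+b_0+\sum_r\theta_r\big(C(p_r)-u(p_r-P)\big)^+.$$

The equality case of Lemma 1 gives

$$\Psi(\mathcal C)=\lambda a_0+b_0+C_0\sum_r\theta_r.\tag{7}$$

### B. Codebook generation and encoding

Let $N=\lceil n^{0.45}\rceil$, $L=\lceil n^{0.75}\rceil$ and $H=n^{0.6}$. For each chain put $t_\rho=n-\sum_{r>\rho}\lfloor\theta_r\sqrt n\rfloor$, and define a power profile $\pi_i$ by the following table.

| Segment | Slots | Power $\pi_i$ |
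|---|---|---|
| silence | $(0,N]$ | $0$ |
| saving | $(N,N+L]$ | $P-H/L$ |
| main | $(N+L,n-L]$ | $P$ |
| release | $(n-L,t_0]$ | the constant that makes $\sum_{i\le t_0}(\pi_i-P)=-a_0\sqrt n$ |
| final $r$, for $1\le r\le R$ | $(t_{r-1},t_r]$ | $p_r$ |

For large $n$, the release power exceeds $P$ by an amount of order $n^{-0.15}$. Saving energy by transmitting slightly below $P$ is an idea from [4] and [9].

Draw the symbols independently from $\mathcal N(0,\pi_i)$, and condition each segment on the partial sums of $x_i^2-\pi_i$ within it:

- In the main segment, the partial sums are at most $H/2$, and the total is at most $n^{0.4}$, in absolute value.
- In every other segment, the partial sums are at most $n^{0.4}$ in absolute value.

By the Berry–Esseen theorem and Kolmogorov's inequality, the first condition has probability at least $cn^{-0.1}-O(n^{-0.2})$ for some $c>0$. The second has probability $1-O(n^{-0.05})$. So for large $n$ each word is conditioned on an event of probability at least $1/n$.

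The word $\mathbf x(m,j)$ uses the profile of $\mathcal C_j$. The $k$ words of one message share their first three segments, and different messages are drawn independently.

Let $A_n=-S_{n-L}/\sqrt n$. Among the vertices of all chains with abscissa at least $A_n+\delta$, choose one with the largest ordinate. Let $J$ be its chain and $\rho$ its index. If there is no such vertex, take $J=1$. This selector is causal. When $k=1$, the index $\rho$ is used only in the analysis.

### C. Decoder design

A message $m$ *passes* if, for some chain $j$ and some vertex $r$ of that chain,

$$\sum_{i\le t_r}\imath_{\pi_i}(x_i(m,j),W_i)>\log M+2\log n.\tag{8}$$

The decoder outputs the passing message if it is unique. This is Shannon's threshold test [17], applied to finitely many prefixes.

### D. List of error events

- $\mathcal E_0$: at least one of $\max_{t\le N+L}|S_t|\le n^{0.4}$, $\max_{t\le n}|S_t|\le H/4$ and $\max_{n-L\le t\le n}|S_t-S_{n-L}|\le n^{0.4}$ fails.
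- $\mathcal E_1$: a vertex is chosen, but $\tau<t_\rho$.
- $\mathcal E_2$: a wrong message passes.
- $\mathcal E_3$: no vertex is chosen, or the sent message does not pass.

### E. Error events $\mathcal E_0$ and $\mathcal E_1$

Kolmogorov's inequality gives $\Pr(\mathcal E_0)\to0$. We show that $\mathcal E_1\subset\mathcal E_0$ for large $n$.

Suppose that $\mathcal E_0$ does not occur. The silent segment needs no energy. In the saving segment, $D_t\le-NP+n^{0.4}\le S_t$. In the main segment, $D_t\le-H/2\le S_t$. On $(n-L,t_\rho]$ all powers exceed $P$, so

$$D_t\le-a_\rho\sqrt n+O(n^{0.4})\le S_{n-L}-\delta\sqrt n+O(n^{0.4})\le S_t.$$

Hence $\tau\ge t_\rho$.

### F. Error event $\mathcal E_2$

The words of a wrong message are independent of the output. For a fixed output, the exponential of the sum in (8) has mean $1$ under the unconditioned Gaussian law. By Markov's inequality and the conditioning, (8) therefore has probability at most $1/(Mn)$. A union bound gives $\Pr(\mathcal E_2)=O(1/n)$.

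### G. Error event $\mathcal E_3$

Condition on the codebook, and on arrivals outside $\mathcal E_0$ for which a vertex is chosen. The first $t_\rho$ symbols are then sent unchanged.

We have $\sum_{i\le t_0}(\pi_i-P)^2=O(n^{0.45})$. By (1), Taylor's theorem and (7), the sum in (8) for the sent word and the chosen vertex has mean

$$t_0C_0-\lambda a_0\sqrt n+(b_\rho-b_0)\sqrt n+O(n^{0.45})=nC_0+\big(b_\rho-\Psi(\mathcal C_J)\big)\sqrt n+O(n^{0.45}).$$

This is at least $\log M+b_\rho\sqrt n-o(\sqrt n)$. The noise parts outside the main segment have total variance $O(n^{0.75})$, and (N) applies to the main segment. So the sent message passes with conditional probability at least $\Pr[B\le b_\rho-\delta]-o(1)$.

The chosen ordinate is a step function of $A_n$, and $A_n$ converges in law to $A$. Hence $\limsup\Pr(\mathcal E_3)\le1-\gamma(K^\circ)<\varepsilon$. For all large $n$, some codebook therefore has error probability at most $\varepsilon$. Letting $d\downarrow\Delta_k(\varepsilon)$ proves achievability.

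### H. Converse

**Proposition 2.** *Fix $d\in\mathbb R$ and $\delta>0$. For all large $n$, one can attach to each $\mathbf x\in\mathbb R^n$ a closed lower set $K(\mathbf x)$ with the following properties.*

1. *$\Psi(K(\mathbf x))\le d+(1+\lambda)\delta$.*
2. *$K(\mathbf x)$ has a highest point with abscissa $\delta-D_n/\sqrt n$.*
3. *Every $k$-code with $\log M\ge nC_0-d\sqrt n$ decodes correctly with probability at most*
$$\frac1M\sum_m\gamma\Big(\bigcup_jK(\mathbf x(m,j))\Big)+\delta.$$

*Proof.* Let $T$ be a large constant. Put $l=\lceil n^{1/4}\rceil$, $R=\lceil Tn^{1/4}\rceil$ and $t_\rho=n-(R-\rho)l$ for $0\le\rho\le R$. Let $p_r$ be the average of $x_i^2$ over the block $(t_{r-1},t_r]$. Define

$$I_\rho=t_0C_0+\lambda D_{t_0}+l\sum_{r\le\rho}C(p_r),\qquad a_\rho=\delta-\frac{D_{t_\rho}}{\sqrt n},\qquad b_\rho=\delta+d+\frac{I_\rho-nC_0}{\sqrt n}.$$

Let $K(\mathbf x)$ be the lower set generated by the points $(a_\rho,b_\rho)$. Property 2 holds because $b_\rho$ is nondecreasing. Also,

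$$\sqrt n\big(h_{K(\mathbf x)}(u)-d-(1+u)\delta\big)\le(\lambda-u)D_{t_0}+l\sum_{r=1}^R\Big[\big(C(p_r)-u(p_r-P)\big)^+-C_0\Big].$$

At $u=U$ the right side has nonpositive mean by Lemma 1. This proves property 1.

*Reduction to an information density.* Let $\mathcal G$ be the event

$$|S_{t_0}|\le\frac{TC_0\sqrt n}{2\lambda},\qquad\max_{t_0\le t\le n}|S_t-S_{t_0}|\le\delta\sqrt n.$$

Kolmogorov's inequality gives $\Pr(\mathcal G^c)\le O(T^{-2})+o(1)$. On $\mathcal G$, and for large $n$, at most $2nP$ units of energy are transmitted.

Let $\hat p_r$ be the average of the *transmitted* $X_i^2$ over block $r$, rounded up to a multiple of $1/n$. Put

$$\imath=\sum_{i\le t_0}\imath_P(X_i,W_i)+\sum_{r=1}^R\ \sum_{t_{r-1}<i\le t_r}\imath_{\hat p_r}(X_i,W_i).$$

This is the log-likelihood ratio of the channel law against a Gaussian density $Q$. On $\mathcal G$, $Q$ lies in a fixed family of at most $(2n^2P+2)^R=e^{o(\sqrt n)}$ densities.

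We apply the standard change of measure [18], [2]. Where $\imath\le\log M-\delta\sqrt n/2$, the channel density is at most $Me^{-\delta\sqrt n/2}$ times the sum of the densities in this family. Integrating over the disjoint decoding regions gives

$$\Pr[\text{correct},\ \mathcal G,\ \imath\le\log M-\delta\sqrt n/2]\le e^{o(\sqrt n)-\delta\sqrt n/2}\to0.$$

Now condition on the message and on arrivals in $\mathcal G$. This fixes the word and $\tau$, and the conditional variance of $\imath$ is at most $2n$. It remains to bound the conditional probability of

$$\imath>nC_0-(d+\delta/2)\sqrt n.\tag{9}$$

*Case $\tau<t_0$.* All $\hat p_r$ vanish. The mean of $\imath$ is at most $t_0C_0+\lambda S_{t_0}\le nC_0-TC_0\sqrt n/2$. By Chebyshev's inequality, (9) has probability $O(T^{-2})$.

*Case $\tau\ge t_0$.* Let $\rho$ be the largest index with $t_\rho\le\tau$. At most one block is partly sent, so the mean of $\imath$ is at most $I_\rho+O(l\log n)$.

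If $D_{t_0}<-n^{3/4}$, this mean is at most $nC_0-\lambda n^{3/4}+O(\sqrt n\log n)$, and (9) has probability $o(1)$.

Otherwise $-n^{3/4}\le D_{t_0}\le S_{t_0}$, and (N) applies to the first $t_0$ slots. The remaining noise parts have total variance at most $Rl/2=O(\sqrt n)$. So (9) has probability at most $\Pr[B\le b_\rho]+o(1)$. Furthermore,

$$D_{t_\rho}\le S_{t_\rho}\le S_{t_0}+\delta\sqrt n,$$

which says that $-S_{t_0}/\sqrt n\le a_\rho$.

*Averaging.* Put $\psi_m(a)=\Pr[(a,B)\in\bigcup_jK(\mathbf x(m,j))]$. In every case, (9) has conditional probability at most

$$\psi_m(-S_{t_0}/\sqrt n)+O(T^{-2})+o(1).$$

Each $\psi_m$ is monotone with values in $[0,1]$, and the distribution function of $-S_{t_0}/\sqrt n$ converges uniformly to that of $A$. Thus $E[\psi_m(-S_{t_0}/\sqrt n)]=E[\psi_m(A)]+o(1)$, uniformly over codes and messages. Choosing first $T$ and then $n$ large proves property 3. ∎

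Suppose that $\log M_k^*(n,\varepsilon)\ge nC_0-d\sqrt n$ for infinitely many $n$. By property 3, the $k$ sets of some message cover mass at least $1-\varepsilon-\delta$. By property 1, $\Delta_k(\varepsilon+\delta)\le d+(1+\lambda)\delta$. Letting $\delta\to0$ gives $d\ge\Delta_k(\varepsilon)$, which completes the proof of Theorem 1. ∎

## IV. Proof of Theorem 2

Write $\Delta=\Delta_1(\varepsilon)$. Call $K$ *optimal* if $\gamma(K)\ge1-\varepsilon$ and $\Psi(K)\le\Delta$. For $\eta\ge0$,

$$\Psi(K)\le\Delta+\eta\quad\Longrightarrow\quad\gamma(K)\le1-\varepsilon+\eta/\sqrt{2\pi V}.\tag{10}$$

To see this, shift $K$ down by any $\eta'>\eta$. The shifted set has $\Psi<\Delta$, so its measure is below $1-\varepsilon$. The shift changes the measure by at most $\eta'/\sqrt{2\pi V}$.

### A. The optimal set

**Lemma 2.** *Suppose that $\liminf\gamma(K_i)\ge1-\varepsilon$ and $\limsup\Psi(K_i)\le\Delta$. Along a subsequence, $h_{K_i}$ converges pointwise on $(0,\infty)$ to a finite function $h$. The set*

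$$K=\{(a,b):ua+b\le h(u)\text{ for all }u>0\}$$

*contains the limit superior of this subsequence of sets and is optimal.*

*Proof.* For large $i$, every $K_i$ meets one fixed ball. Hence $h_{K_i}(u)\ge-c(1+u)$ for a constant $c$.

Fix $u_0>0$. By convexity, $h_{K_i}\ge h_{K_i}(u_0)$ on one whole side of $u_0$. Each side has positive probability under $U$, so the bound on $\Psi(K_i)$ bounds $h_{K_i}(u_0)$ from above.

A pointwise bounded sequence of convex functions has a pointwise convergent subsequence. Fatou's lemma gives $\Psi(K)\le E[h(U)]\le\Delta$. The inclusion is immediate, and it gives $\gamma(K)\ge1-\varepsilon$. ∎

Lemma 2 proves existence. By (10), every optimal set has measure exactly $1-\varepsilon$.

For uniqueness, let $K$ and $K'$ be optimal closed convex lower sets, and put $K''=(K+K')/2$. Then $\gamma(K'')\le1-\varepsilon$ by (10). Apply Proposition 1.3 to $\varphi1_K$, $\varphi1_{K'}$ and $\varphi1_{K''}$. The first two functions must be translates. A Gaussian density agrees with a nonzero translate of itself only on a null set, so $K=K'$.

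We derive (6) by Aleksandrov's method of perturbing the support function, as used in [12] and [13]. Let $h=h_K$. The boundary $f$ is concave and nonincreasing, and convex duality gives $f(a)=\inf_{u>0}(h(u)-ua)$.

Let $\chi$ be bounded and continuous on $[0,\infty)$, with $E[\chi(U)]=0$. Put

$$f_t(a)=\inf_{u>0}\big(h(u)+t\chi(u)-ua\big),\qquad K_t=\{(a,b):b\le f_t(a)\}.$$

Then $|f_t-f|\le|t|\sup|\chi|$ wherever $f$ is finite, and $f_t=-\infty$ elsewhere. Also $\Psi(K_t)\le\Delta$, so by (10) the measure $\gamma(K_t)$ is maximal at $t=0$.

Let $f$ be differentiable at $a\in\mathcal I$. For small $s$ of either sign,

$$h(u)-ua-f(a)\ge us+f(a+s)-f(a)=(u+f'(a))s+o(s).$$

So every minimizing sequence for $h(u)-ua$ converges to $-f'(a)$. Points within $t^2$ of attaining the infimum $f_t(a)$ form such a sequence as $t\to0$. Therefore $(f_t(a)-f(a))/t\to\chi(-f'(a))$.

Dominated convergence in $\gamma(K_t)=E[\Phi(f_t(A)/\sqrt V)]$ now gives

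$$\int_{\mathcal I}\chi(-f'(a))\,\varphi(a,f(a))\,da=0.$$

Since $\chi$ was arbitrary, $-f'(a)$ has the law of $U$ when $a$ has density proportional to $\varphi(a,f(a))$. The function $-f'$ is nondecreasing, and $F$ is continuous and strictly increasing. This gives (6) almost everywhere, and then everywhere by monotonicity. Part (a) follows.

By (6), $f$ is strictly decreasing, so **the optimal set has no highest point**. A schedule traverses the boundary from right to left, at the power $p$ given by $u(p)=-f'(a)$. This power rises continuously from $P$ to infinity.

### B. Dependence on the error probability

Convexity in $q$ follows from Proposition 1.2 and the linearity of $\Psi$.

The optimal set lies in the half-plane $\{ua+b\le h_K(u)\}$. It has strictly smaller measure, because it is closed and is not a half-plane. Therefore

$$h_K(u)>q\sqrt{V+u^2\sigma_Y^2}\qquad\text{for all }u>0.$$

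Taking expectations gives $\Delta>\kappa q$. Jensen's inequality gives $\Delta\ge h_K(\lambda)>\sqrt{V_+}\,q$.

Since $\gamma(r\mathbb B)=1-e^{-r^2/2}$, we have $\Delta\le\kappa\sqrt{2\log(1/\varepsilon)}$. As $\varepsilon\to0$, $\sqrt{2\log(1/\varepsilon)}-q\to0$, which gives the first asymptote.

For the second, let $z$ maximize $\lambda a+b$ on $\mathbb B$, and fix $\delta>0$. When $q$ is sufficiently negative, the set $(q+2\delta)z+\delta\mathbb B$ has measure at least

$$\tfrac12\delta^2e^{-(|q|-\delta)^2/2}\ge\Phi(q).$$

Its value of $\Psi$ is $\sqrt{V_+}(q+2\delta)+\kappa\delta$. Letting $\delta\to0$ gives the second asymptote.

Strict convexity gives $\kappa>\sqrt{V_+}$. Also $\kappa<\sqrt V+\lambda\sigma_Y\le\sqrt{2V_+}$.

To see that the factor $2$ is sharp, take $\sigma_Y=\sqrt2P$, fix $x>1$, and let $P\to\infty$. Eventually $u(xP)\ge\sqrt V/\sigma_Y$, and (4) gives

$$\sqrt V+\lambda\sigma_Y-\kappa\le E[\min(\sqrt V,U\sigma_Y)]\le\sigma_Y\frac{C(xP)-C_0}{(x-1)P}\le\frac{\log x}{\sqrt2\,(x-1)}.$$

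Since $x$ is arbitrary, $\kappa\to\sqrt2$, while $V_+\to1$. This proves (b).

### C. Optimal codes run out of energy

Fix $T>0$. We claim that there is $c>0$ with the following property: if $K$ has a highest point with abscissa at least $-T$, and $\Psi(K)\le\Delta+c$, then $\gamma(K)\le1-\varepsilon-c$.

Otherwise, Lemma 2 applies to a sequence of such sets $K_i$. Their heights $b_i$ are bounded below because of their measure. They are bounded above because $b_i-\lambda T\le\Psi(K_i)$. Pass to a subsequence with $b_i\to b^*$.

Since $h_{K_i}(u)\ge b_i-Tu$, the limit set $K$ contains $(-T,b^*)$. The set $K\cap\{b\le b^*\}$ still contains the limit superior of the $K_i$. It is therefore an optimal closed convex lower set with a highest point. This contradicts Section IV-A and proves the claim.

Now take codes attaining (5), and let $\alpha_n$ be the fraction of their words with $D_n\le T\sqrt n$. Apply Proposition 2 with $d=\Delta+\delta$, where $(2+\lambda)\delta\le c$. Use the claim for these words and (10) for the others. For large $n$ this gives

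$$1-\varepsilon\le1-\varepsilon-c\alpha_n+\frac{(2+\lambda)\delta}{\sqrt{2\pi V}}+\delta.$$

Since $\delta$ is arbitrary, $\alpha_n\to0$.

Any other word avoids outage only if $S_n>T\sqrt n$, which has probability at most $\sigma_Y^2/T^2$. Letting $T\to\infty$ proves (c). ∎

### D. Proof of Corollary 1

For achievability, use a chain with a single vertex, placed at a minimizer for $\Delta_{\rm out}$ plus $(2\delta,2\delta)$. Then $t_0=n$, so the successes counted in Section III involve no outage.

In the converse, success now requires $\rho=R$. We may therefore replace $K(\mathbf x)$ by the quadrant below $(a_R,b_R)$. This gives $\Delta_{\rm out}(\varepsilon+\delta)\le d+(1+\lambda)\delta$. The minimizers stay bounded as $\delta\to0$, so $\Delta_{\rm out}(\varepsilon)\le d$.

Finally, the quadrant below $(a,b)$ has $\Psi=\lambda a+b$. It has a highest point, so it is not optimal for $\Delta_1$. ∎

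## V. Proof of Theorem 3

Let $\xi=F(U)$, which is uniform on $[0,1]$. Put

$$\beta=\mathrm{Cov}(U,\xi)=\tfrac14E|U-U'|.$$

For a closed lower set $K$ with $\Psi(K)\le d$, define its *gap* below the line $\lambda a+b=d$ by

$$g(a)=d-\lambda a-\sup\{b:(a,b)\in K\}\in[0,\infty].$$

### A. The gap of one set

**Lemma 3.**

1. *The set $\{g\le\delta\}$ has diameter at most $\delta/E[(U-\lambda)^+]$.*
2. *For every bounded Borel set $\Omega\subset\mathbb R$ of length $|\Omega|$, we have $\int_\Omega g\ge\beta|\Omega|^2$.*
3. *For every $d$ and every bounded interval $\Omega$, some $K$ with $\Psi(K)=d$ attains equality in 2 and has $g\le c_0|\Omega|$ on $\Omega$. The constant $c_0$ depends only on $P$.*

*Proof.* For all $u>0$ and all $a$,

$$h_K(u)-d\ge(u-\lambda)a-g(a).\tag{11}$$

If $a<a'$ both have gap at most $\delta$, take the larger of the two bounds (11) and average over $U$. This gives $0\ge(a'-a)E[(U-\lambda)^+]-\delta$, which is 1.

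For 2, assume $|\Omega|>0$. Let $\Theta$ be the quantile function of the uniform law on $\Omega$. Substituting $u=U$ and $a=\Theta(\xi)$ in (11) gives

$$\frac1{|\Omega|}\int_\Omega g\ge\mathrm{Cov}(U,\Theta(\xi)).$$

The function $\Theta(x)-|\Omega|x$ is nondecreasing, so this covariance is at least $|\Omega|\beta$.

For 3, let $K_0$ be the lower set generated by the graph of $f_0(a)=-\int_0^aF^{-1}$ on $[0,1]$. Then $h_{K_0}(U)=U\xi+f_0(\xi)$. With $d=\Psi(K_0)$, the gap is bounded on $[0,1]$, and its integral there is $E[(U-\lambda)\xi]=\beta$. Dilating $K_0$ by $|\Omega|$ and translating it gives the general case. ∎

The rest follows the companding argument of high-resolution quantization [19]. Let $Z=\lambda A+B$ have density $\phi_Z$. Put $z_0=\sqrt{V_+}\,q$ and $\omega(a)=\varphi(a,z_0-\lambda a)$.

Given $Z=z_0$, the variable $A$ is normal with variance $\sigma_Y^2V/V_+$. Hence the limit claimed in Theorem 3 equals

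$$\Gamma=\frac{\beta}{\phi_Z(z_0)}\Big(\int\sqrt\omega\Big)^2.$$

For closed lower sets $K_j$ with $\Psi(K_j)\le d$ and gaps $g_j$, write $g=\min_jg_j$. Define the lost mass

$$\mathcal L=\Pr[Z\le d]-\gamma\Big(\bigcup_jK_j\Big)=\int\!\!\int_0^{g(a)}\varphi(a,d-\lambda a-s)\,ds\,da.$$

The sets cover mass $1-\varepsilon$ exactly when

$$\mathcal L\le\Pr[Z\le d]-\Pr[Z\le z_0].\tag{12}$$

### B. Upper bound

Fix $\delta\in(0,1)$. For $i\in\mathbb Z$ let

$$\omega_i=\sup\{\varphi(a,z-\lambda a):i\delta\le a\le(i+1)\delta,\ |z-z_0|\le\delta\},\qquad\Sigma=\delta\sum_i\sqrt{\omega_i}.$$

For $|i|\le k^{1/4}$, cut $[i\delta,(i+1)\delta]$ into

$$k_i=\Big\lceil(1-\delta)k\,\delta\sqrt{\omega_i}/\Sigma+\sqrt k\Big\rceil$$

equal intervals. For large $k$ there are at most $k$ intervals in all. Use the set of Lemma 3.3 on each of them.

The gaps on these intervals tend to zero uniformly. So, uniformly for $|d-z_0|\le\delta/2$ and large $k$,

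$$\mathcal L\le\sum_{|i|\le k^{1/4}}\frac{\beta\,\omega_i\delta^2}{k_i}+\Pr\big[|A|>\delta(k^{1/4}-1)\big]\le\frac{\beta\Sigma^2}{(1-\delta)k}+o(1/k).$$

For large $k$, condition (12) therefore holds with $d=z_0+c/k$, whenever $c>\beta\Sigma^2/((1-\delta)\phi_Z(z_0))$. As $\delta\to0$, $\Sigma\to\int\sqrt\omega$. Hence $\limsup_k k(\Delta_k-z_0)\le\Gamma$.

### C. Lower bound

Take $d=\Delta_k+k^{-2}$, and closed lower sets with $\Psi(K_j)\le d$ that satisfy (12). By the upper bound, $d\to z_0$ and $\mathcal L\to0$.

Fix $T,\delta>0$. Let $\Omega_j$ be the set of $a\in[-T,T]$ at which $g(a)\le\delta$ and $j$ is the first index with $g_j(a)=g(a)$. Since $\mathcal L\to0$, the part of $[-T,T]$ outside $\bigcup_j\Omega_j$ has length $o(1)$.

By Lemma 3.1, each $\Omega_j$ has diameter $O(\delta)$. So for large $k$, $a\in\Omega_j$ and $0\le s\le\delta$,

$$\varphi(a,d-\lambda a-s)\ge(1-\eta)\sup_{\Omega_j}\omega,$$

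where $\eta\to0$ as $\delta\to0$ with $T$ fixed. Lemma 3.2 and the Cauchy–Schwarz inequality now give

$$\mathcal L\ge(1-\eta)\beta\sum_j\Big(\int_{\Omega_j}\sqrt\omega\Big)^2\ge\frac{(1-\eta)\beta}{k}\Big(\int_{-T}^T\sqrt\omega-o(1)\Big)^2.$$

The right side of (12) is $(d-z_0)(\phi_Z(z_0)+o(1))$. Let $k\to\infty$, then $\delta\to0$, then $T\to\infty$. This gives $\liminf_k k(\Delta_k-z_0)\ge\Gamma$. ∎

## VI. Concluding Remarks

For a fixed codebook and a transmitter that stops at its first outage, the backoff from capacity is $(\Delta_1(\varepsilon)+o(1))/\sqrt n$. The closing remarks of [1] locate further progress in a sharper bound on the outage probability. Corollary 1 gives the exact limit of that approach. Theorem 2 shows that the optimum lies strictly beyond it and requires the outage probability to tend to one.

The achievability proof does not use what is sent after the first outage. It therefore also covers transmitters that clip unaffordable symbols, or skip them as in [4] and [9]. The converse does use rule (2), and we leave the exact fixed-codebook rates for those other rules open.
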